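\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\FF}{\mathfrak F}
\newcommand{\eps}{\varepsilon}
\newcommand{\sv}{\operatorname{sv}}

\title{Rank versus Particles: A Sharp Threshold for Dynamical\\ Low-Rank Particle Filters of Randomly Forced Chaotic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many particles a given rank can replace in a low-rank particle filter. The state follows a smooth, uniformly ergodic, discrete-time dynamics with a known nondegenerate random forcing and an unknown model noise of size $\eps\to0$. It is observed linearly in Gaussian noise. Let $D$ be the smallest (fractional) number of leading Lyapunov exponents whose sum equals the information rate of the observations, assumed positive. We consider filters with Bayesian weights and unbiased resampling that follow the model up to $O(\eps)$, and whose particles carry $k$-dimensional patches of width $\eps^\alpha$.

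We first prove that such a filter with $\eps^{-\gamma}$ particles becomes inaccurate within $O(\log(1/\eps))$ steps if $\gamma<\max\{D-(1-\alpha)k,\alpha D\}$. We then construct one, from local dynamical low-rank approximations with polynomial corrections, that is accurate for every $\gamma$ above this value. This holds over $\eps^{-o(1)}$ steps, or $O(\log(1/\eps))$ steps in one borderline case. The optimal exponent at rank $k$ is therefore $(D-k)_+$.
\end{abstract}

\section{Introduction}

Data assimilation estimates the state of an evolving system by combining a model with noisy observations. For nonlinear models, particle filters are the standard consistent method, but the number of particles they need can be prohibitive \cite{Snyder}. The difficulty is acute for chaotic models with little model noise. Resampling duplicates particles, and only the noise, amplified by the instabilities, can separate the copies again.

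Dynamical low-rank approximation (DLRA) \cite{KL,SL} represents uncertainty on a $k$-dimensional subspace that moves with the dynamics. Kazashi, Marzouk, Nobile and Zoccolan \cite{KMNZ} build Kalman-type filters and a particle filter on this idea. One of their motivations is that low-rank structure might reduce the number of particles. They use the Kaplan--Yorke dimension to describe one of their chaotic test cases, and their experiments point to particle degeneracy as the main obstacle. This leaves open which dimension the rank should be compared with, and what a given rank buys. \emph{Our goal is to compute the exact rate of exchange between rank and particles in the limit of small model noise.}

For linear models the relevant dimension is understood. Without model noise, the Kalman covariance collapses onto the unstable and neutral directions \cite{Bocquet}. For time-invariant systems, the low-rank Kalman--Bucy filter of \cite{TO,NT} needs a rank that covers the unstable modes \cite{TO}. For uniformly hyperbolic maps, the exact filter is stable and regular along unstable manifolds \cite{OKB}. General error bounds for particle filters \cite{DM,DG,Golowich} involve mixing constants or divergences whose dependence on a vanishing model noise is not explicit. The closest work on our question is numerical: Carrassi et al.\ \cite{Carrassi} suggest that the unstable-neutral dimension determines the number of particles. We know of no earlier theorem that quantifies the exchange between rank and particles.

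The answer involves a dimension that depends on the observations as well as on the dynamics. Let $\Lambda(s)$ be the sum of the first $s$ Lyapunov exponents, interpolated linearly, and let $\I>0$ be the information that the observations carry per step. The Kaplan--Yorke dimension is the largest solution of $\Lambda(s)=0$. Our dimension $D$ is the \emph{smallest} solution of $\Lambda(s)=\I$. With model noise $\eps$ and $M$ particles of rank $k$, the boundary between failure and achievable success is
\begin{equation}\label{eq:law}
k+\frac{\log M}{\log(1/\eps)}=D .
\end{equation}
Each unit of rank thus replaces a factor $1/\eps$ of particles, until the rank reaches $D$. The number $D$ never exceeds the number of positive exponents. It tends to that number for accurate observations of the full state, and to zero for very noisy ones.

Section~\ref{sec:setting} gives the hypotheses behind \eqref{eq:law}. We need neither uniform hyperbolicity nor gaps in the Lyapunov spectrum. We do need uniform ergodicity and a known nondegenerate random forcing, which may be arbitrarily weak. Random forcing plays the same role in Ledrappier and Young's proof of the Kaplan--Yorke formula \cite{LY}. The filters use Bayesian weights and unbiased resampling, and must follow the model up to the size of its noise.

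In Section~\ref{sec:lower} we prove that all these filters fail below the threshold. In Section~\ref{sec:upper} we construct one that succeeds above it, over subpolynomial horizons (logarithmic ones if $\I=\max\Lambda$), at a cost per particle and step independent of $\eps$. The proofs are collected in the appendices.

\section{Setting}\label{sec:setting}

Let $\X\subset\R^d$ be a closed ball. The state and the observations are
\begin{equation}\label{eq:model}
X_n=f_n(X_{n-1})+\eps W_n,\qquad Z_n=HX_n+\xi_n,\qquad n\ge1,
\end{equation}
where $H\in\R^{h\times d}$ and $\xi_n\sim\mathcal N(0,R)$ with $R$ positive definite. The sequences $(f_n)$, $(W_n)$, $(\xi_n)$ are i.i.d., and independent of each other and of $X_0$. The random maps $f_n:\X\to\X$ contain the model and its forcing, and are known to the filter. The model noise $W_n$ is unknown. We write $g(z|x)$ for the density of $\mathcal N(Hx,R)$, and $\Phi_n=f_n\circ\dots\circ f_1$. The target is the forecast distribution
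\[
\widehat\pi_n=\operatorname{Law}(X_n\mid f_{1:n},Z_{1:n-1}).
\]
The following assumptions hold throughout, with some $L\ge1$.

\begin{Assumption}[Regularity]\label{A1}
The derivatives of $f=f_1$ of each order have a deterministic bound, $\operatorname{dist}(f(\X),\partial\X)\ge1/L$, and
\[
L^{-1}|x-x'|\le|f(x)-f(x')|\le L|x-x'|.
\]
The noise satisfies $|W_1|\le1$ and has a density bounded by $L$. For $v\in\R^d$, the laws of $W_1+v$ and $W_1$ are within $L|v|$ in total variation.
\end{Assumption}

\begin{Assumption}[Nondegenerate forcing]\label{A2}
For all $x\ne x'$, the pairs
\[
(f(x),Df(x))\qquad\text{and}\qquad\Big(f(x),\frac{f(x')-f(x)}{|x'-x|}\Big)
\]
have densities bounded by $L$. For $v\in\R^d$, the laws of the maps $f+v$ and $f$ are within $L|v|$ in total variation.
\end{Assumption}

\begin{Assumption}[Ergodicity]\label{A3}
The law of $\Phi_n(x)$ converges in total variation to a measure $\mu$, uniformly in $x\in\X$. Moreover $X_0\sim\mu$.
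\end{Assumption}

Since $\mu$ is the law of $f(X_0)$, it has a bounded density and is within $L|v|$ of its translate by $v$.

\begin{Remark}[Weakly forced dissipative models]\label{rem:ex}
Let $\X$ be the unit ball, and let $\Psi$ be a smooth embedding of $\X$ into the ball of radius $1-2a$, with $0<a\le1/4$. Up to a shift and a scaling, the flow maps of the Lorenz '63 and '96 models on an absorbing ball are of this form. Put $f=A\Psi+v$, where $(A,v)$ is an isotropic Gaussian with mean $(I_d,0)$ and any positive variance, conditioned on
\[
|A^{-1}|\le8,\qquad(1-2a)|A|+|v|\le1-a.
\]
This $f$ satisfies Assumption~\ref{A1}. Both pairs in Assumption~\ref{A2} are images of $(A,v)$ under uniformly surjective linear maps, and the sections in $v$ of the conditioning set are balls. This gives Assumption~\ref{A2}. Taking $|A|\le1/4$ and $|v|\le1/2$ shows that the density of $f(x)$ is bounded below on the ball of radius $1/4$, uniformly in $x$. Doeblin's theorem gives Assumption~\ref{A3}. Such models can have arbitrarily many positive exponents (Remark~\ref{rem:many}).
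\end{Remark}

\subsection{Lyapunov exponents and information rate}

Both quantities refer to the stationary model with $\eps=0$, which is ergodic. Let $\lambda_1\ge\dots\ge\lambda_d$ be its Lyapunov exponents, let $d_+$ be the number of positive ones, and let $\Lambda$ be the piecewise linear function on $[0,d]$ with $\Lambda(j)=\lambda_1+\dots+\lambda_j$. If $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, then
\begin{equation}\label{eq:unif}
\sup_{x\in\X}\E\big|N^{-1}\log\sigma_i(D\Phi_N(x))-\lambda_i\big|\longrightarrow0 .
\end{equation}
For $x\sim\mu$ this is the multiplicative ergodic theorem. For general $x$, discard the first $\lfloor\sqrt N\rfloor$ maps and use Assumption~\ref{A3}.

Let $\LL_n(\nu)$ be the density of $Z_{1:n}$ given the maps when the initial law is $\nu$, evaluated at the observed data. The \emph{information rate} is, for $\eps=0$,
\begin{equation}\label{eq:I}
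\I=\lim_{n\to\infty}\frac1n\,\E\log\frac{\prod_{t\le n}g(Z_t|X_t)}{\LL_n(\mu)}=-\E\log\mathsf p_0(Z_0)-e_R .
\end{equation}
Here $e_R=\frac12\log\det(2\pi eR)$, and $\mathsf p_t$ is the density of $Z_t$ given all maps and all earlier observations in the two-sided stationary model. The limit and the identity follow from the chain rule and martingale convergence, since the logarithm of any predictive density is $O(1+|z|^2)$.

\begin{Proposition}[Range of the information rate]\label{prop:range}
One has $d_+<d$ and $0\le\I\le\Lambda(d_+)$. If $R=\sigma^2R_0$, then $\I\to0$ as $\sigma\to\infty$. If moreover $H$ is injective, then $\I\to\Lambda(d_+)$ as $\sigma\to0$.
\end{Proposition}
\begin{proof}See Appendix~\ref{app:two}.\end{proof}

From now on we suppose $\I>0$ and define
\[
D=\min\{s:\Lambda(s)=\I\}\in(0,d_+],\qquad
\gamma_*(k,\alpha)=\max\{D-(1-\alpha)k,\ \alpha D\}.
\]

\subsection{Low-rank particle filters}

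Fix a horizon $T=T(\eps)\ge2$ with $T=\eps^{-o(1)}$. At each time $0\le n\le T$ a filter holds $M$ particles. Particle $i$ has a \emph{patch} $\mathcal P_n^i\subset\X$, a location $x_n^i\in\mathcal P_n^i$, a normalized forecast weight $\widehat w_n^i$ and, for $n\ge1$, a parent. These are computed from $f_{1:n}$, $Z_{1:n-1}$ and independent random numbers. The forecast is $\widehat\pi_n^M=\sum_i\widehat w_n^i\delta_{x_n^i}$.

For an integer $k\ge0$ and $\alpha\in(0,1]$, the class $\FF(k,\alpha)$ consists of the filters, indexed by $\eps$, with the following properties.
\begin{itemize}
\item[(F1)] \emph{Bayesian weights and unbiased resampling.} The analysis weights are $w_n^i\propto\widehat w_n^i\,g(Z_n|x_n^i)$, with $w_0=\widehat w_0$. Given the history up to time $n-1$ and $f_n$, the expected total forecast weight of the children of particle $j$ is $w_{n-1}^j$.
\item[(F2)] \emph{Rank and width.} Each patch lies in a $1$-Lipschitz image of a ball of $\R^k$ with deterministic radius $\eps^{\alpha+o(1)}$.
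\item[(F3)] \emph{Fidelity to the model.} Every point of $\mathcal P_n^i$ is within $2\eps$ of $f_n(x)$ for some $x$ in the patch of its parent.
\end{itemize}
For $k=0$ the patches are points, and the class contains the bootstrap filter. We call a filter \emph{accurate} if $\max_{n\le T}\E\,\mathcal W_1(\widehat\pi_n^M,\widehat\pi_n)\to0$ as $\eps\to0$, where $\mathcal W_1$ is the Wasserstein distance.

\subsection{Notation}

The symbol $|\cdot|$ is the Euclidean or the spectral norm, and $\mathrm{St}(k,d)$ is the set of $k\times d$ matrices with orthonormal rows. Constants $c,C>0$ may depend on the model and on fixed parameters, but not on $\eps$. A subscript $N$ marks dependence on a block length. We put
\[
\omega=\exp\sqrt{\log T\,\log(1/\eps)},\qquad\text{so that}\quad T=\omega^{o(1)},\quad\omega=\eps^{-o(1)} .
\]
A quantity is \emph{negligible} if it is $O(\omega^{-c})$. Multiplication by a fixed power of $T$ preserves this property.

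\section{A lower bound on rank and particles}\label{sec:lower}

To forecast correctly, a filter must be able to account for about $e^{n\I}$ distinguishable histories of length $n$. Starting from $\eps^{-\gamma}$ balls of radius $\eps$, the dynamics produces only about
\[
\eps^{-\gamma}\prod_i\max\{1,\eps e^{n\lambda_i}\}
\]
of them, because direction $i$ needs $\log(1/\eps)/\lambda_i$ steps to become visible. This count falls short of $e^{n\I}$ by a power of $\eps$, for some $n$, precisely when $\gamma<D$. The next theorem makes the argument rigorous. Its proof combines a covering in the manner of Ruelle \cite{Ruelle} with the idea behind converse theorems for channel resolvability \cite{HV}.

\begin{Theorem}[Failure below the threshold]\label{thm:lower}
Let $0\le\gamma<\gamma_*(k,\alpha)$. There are $c>0$ and integers $1\le n(\eps)\le2\log(1/\eps)/\lambda_{\lceil D\rceil}$ with the following property. For every filter in $\FF(k,\alpha)$ with $M\le\eps^{-\gamma}$ particles, and all small $\eps$,
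\[
\frac1n\sum_{t=t_0+1}^{t_0+n}\E\,\mathcal W_1(\widehat\pi_t^M,\widehat\pi_t)\ge c\qquad\text{whenever }0\le t_0\le T-n .
\]
\end{Theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{Remark}[A subspace shared by all particles]
The non-complemented DLRA particle filter of \cite[Section 5]{KMNZ} projects point particles onto one common subspace, and satisfies (F1). Suppose that such a projection keeps every particle within $2\eps$ of its image under the model, which is a pathwise form of Assumption~1 of \cite{KMNZ}. The filter then belongs to $\FF(0,1)$, and fails for $\gamma<D$ whatever the dimension of the subspace. This is why we attach a subspace to each particle.
\end{Remark}

\begin{Remark}[Artificial noise]
Condition (F3) is a real restriction. A filter may instead perturb point particles by $\eps^\alpha\gg\eps$, and so simulate a noisier model. The same proof shows that it then fails for $\gamma<\alpha D$. We make no claim about methods that violate (F1), such as ensemble Kalman filters.
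\end{Remark}

\section{A local DLRA particle filter}\label{sec:upper}

We now give each particle its own low-rank approximation, of width $\rho=\eps^\alpha$. When the dynamics stretches it, the excess variance is turned into a random shift of its centre. Copies made by resampling then separate at scale $\rho$, while the model is respected at scale $\eps$.

Several ingredients have precedents. Gaussian particles appear in mixture Kalman filters \cite{CL} and in the complemented filter of \cite{KMNZ}. Gaussian splitting is used in \cite{DBJ}, resampling noise along unstable directions in \cite{MV}, and small polynomial patches in Yomdin's work on volume growth \cite{Yomdin}.

\subsection{Components}

Fix a degree $p\ge1$ with $(p+1)\alpha>1$. A \emph{component} $\Theta=(m,U,\varphi,G)$ consists of a centre $m\in\X$, a basis $U\in\mathrm{St}(k,d)$, a matrix $G\in\R^{k\times k}$, and a polynomial $\varphi=a_2+\dots+a_p:\R^k\to\R^d$. Here $a_j$ is homogeneous of degree $j$ and $U\varphi=0$. The component represents the random vector
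\[
\chi(Y)=m+U^\top Y+\varphi(Y),\qquad Y=Gu,
\]
where $u$ is a standard Gaussian conditioned on $|u|\le\omega$. We write $\nu_\Theta$ for its law. For $p=1$ this is the usual DLRA ansatz. The component is \emph{regular} if $G$ is invertible and
\[
\rho|G^{-1}|\le\omega,\qquad|a_j|:=\max_{|y|=1}|a_j(y)|\le\omega^{j-1}\quad(2\le j\le p).
\]

Let $\Gamma$ be a smooth immersion defined near $z\in\R^k$. Put $m'=\Gamma(z)$, and let $D\Gamma(z)=U'^\top S$ be the QR factorization with positive diagonal. Locally the image of $\Gamma$ is a graph $\{m'+U'^\top y+\bar\varphi(y)\}$, with $U'\bar\varphi=0$ and $\bar\varphi(y)=O(|y|^2)$. Let $\varphi'$ be the Taylor polynomial of $\bar\varphi$ of degree $p$. We call $(m',U',\varphi',S)$ the \emph{normal form} of $\Gamma$ at $z$.

\subsection{The algorithm}

\begin{algorithm}[ht]
\caption{Local DLRA particle filter}\label{alg}
\textbf{Initialization:} $M$ equally weighted components with independent centres $m\sim\mu$, a fixed $U$, $\varphi=0$ and $G=\rho I_k$.

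For $n=1,\dots,T$, perform steps 1--4 independently $M$ times, then step 5.
\begin{enumerate}
\item \emph{Resampling.} Draw a parent $(m,U,\varphi,G)$ according to the weights $w_{n-1}$.
\item \emph{Splitting.} Draw $\zeta\sim\mathcal N(0,I_k)$, and replace it by $0$ if $|\zeta|>\omega$. Put
\[
B=(I_k+\rho^{-2}G^\top G)^{-1/2},\qquad z=G(I_k-B^2)^{1/2}\zeta .
\]
\item \emph{Prediction.} Draw a copy $W$ of the model noise. Compute the normal form $(m',U',\varphi',S)$ of $\Gamma=f_n\circ\chi+\eps W$ at $z$, and put $G'=SGB$.
\item \emph{Reset.} If $(m',U',\varphi',G')$ is not regular, replace $\varphi'$ and $G'$ by $0$.
\item \emph{Analysis.} Output $\widehat\pi_n^M=\frac1M\sum_i\delta_{m_n^i}$ and put $w_n^i\propto g(Z_n|m_n^i)$.
\end{enumerate}
\end{algorithm}

A particle of Algorithm~\ref{alg} stores $O(d)$ numbers. Its update needs one Taylor expansion of $f_n\circ\chi$ of order $p$ in $k$ variables, and $O(d)$ further operations. These constants depend only on $k$ and $p$. For $k=0$ the algorithm is the bootstrap filter, and all components count as regular.

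\begin{Lemma}\label{lem:class}
For small $\eps$, Algorithm~\ref{alg} belongs to $\FF(k,\alpha)$.
\end{Lemma}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

\subsection{Accuracy}

The number of particles needed depends on how much a component reveals about future observations. We bound this through the energy
\[
\mathcal E_s(\nu)=\iint(|x-x'|+\eps)^{-s}\,\nu(dx)\,\nu(dx').
\]

\begin{Proposition}[Likelihood and energy]\label{prop:energy}
Let $s\in(0,d)$ be a non-integer, and let $c_0\ge0$ satisfy $c_0>\I-\Lambda(s)$. There are $a,C>0$ with the following property. For small $\eps$ and all $n\ge1$ there is a probability density $\bar q_n$ on $(\R^h)^n$, depending only on $\eps$ and the maps, such that for every law $\nu$ on $\X$ the model \eqref{eq:model} started from $X_0\sim\nu$ satisfies
\[
\E\Big[\Big(\frac{\LL_n(\nu)}{\bar q_n(Z_{1:n})}\Big)^a\Big]\le Cn^2\big(e^{c_0n}\mathcal E_s(\nu)\big)^a .
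\]
\end{Proposition}
\begin{proof}See Appendix~\ref{app:two}.\end{proof}

For $s$ slightly above $D$, a regular component has energy at most roughly $\eps^{-\gamma_*(k,\alpha)}$. This leads to the matching upper bound.

\begin{Theorem}[Success above the threshold]\label{thm:upper}
Let $0\le k\le d_+$, $\alpha\in(0,1]$, $(p+1)\alpha>1$ and $T=\eps^{-o(1)}$. In the borderline case $\I=\Lambda(d_+)$, suppose also that $T=O(\log(1/\eps))$. If $\gamma>\gamma_*(k,\alpha)$, then Algorithm~\ref{alg} with $M\ge\eps^{-\gamma}$ particles is accurate.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

\begin{Corollary}[Rank versus particles]
Let $T=\lceil C_0\log(1/\eps)\rceil$ with $C_0\ge2/\lambda_{\lceil D\rceil}$, and let $k\ge0$. The infimum of the $\gamma$ for which $\FF(k,\alpha)$ contains an accurate filter with at most $\eps^{-\gamma}$ particles is $\gamma_*(k,\alpha)$. Its infimum over $\alpha$ is $(D-k)_+$.
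\end{Corollary}
\begin{proof}
For $k\le d_+$, combine Theorem~\ref{thm:lower}, Lemma~\ref{lem:class} and Theorem~\ref{thm:upper}. For $k>d_+$ we have $\FF(d_+,\alpha)\subset\FF(k,\alpha)$, and both thresholds equal $\alpha D$. Finally let $\alpha\to0$.
\end{proof}

\subsection{The affine case}

For $p=1$ the prediction step is the QR factorization of $Df_n(\chi(z))\,U^\top$, that is, the DLRA update for the linearized dynamics. The condition on $p$ becomes $\alpha>1/2$, which keeps the linearization error $\rho^2$ below the model noise. The limiting exponents of Algorithm~\ref{alg} compare as follows.
\[
\begin{array}{l|c}
\text{point particles}&D\\
\text{affine components of rank }k&\max\{D-k/2,\ D/2\}\\
\text{polynomial components of rank }k,\ p\to\infty&(D-k)_+
\end{array}
\]
Affine components therefore bring the number of particles down to about the square root of the bootstrap requirement. In both low-rank cases the exponent stops improving at rank $\lceil D\rceil$. By Proposition~\ref{prop:range}, this rank is $d_+$ for sufficiently accurate observations of the full state, and $1$ for sufficiently noisy observations.

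\section{Conclusion and Perspectives}

For smooth, uniformly ergodic systems with a known nondegenerate forcing and small model noise, we found the exact exponent of the number of particles needed by the filters in $\FF(k,\alpha)$. It is governed by the dimension $D$ at which the Lyapunov sum reaches the information rate. An explicit filter with local low-rank components attains it.

The results are asymptotic. The smallness required of $\eps$ depends on the model, including $d$, and we have not tested the algorithm numerically. Our proofs do not cover infinite horizons, degenerate forcing or degenerate model noise. We also leave open whether the borderline case $\I=\Lambda(d_+)$ can occur.

\appendix

\section{Proofs concerning the lower bound}\label{app:lower}

A sequence $(y_t)$ in $\X$ is an \emph{$r$-pseudo-orbit} if $|y_t-f_t(y_{t-1})|\le r$ for all $t$. The first two lemmas do not use Proposition~\ref{prop:range}.

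\begin{Lemma}[Few starting points explain few data]\label{lem:cover}
Let $b>0$ and $\gamma\ge0$ satisfy $\gamma b+\sum_i(\lambda_i-b)_+<\I$. There are $c,\delta>0$ and integers $n=b^{-1}\log(1/r)+O(1)$ such that the following holds for small $r$. Given $f_{1:n}$ and a set $E\subset\X$ covered by $r^{-\gamma}$ balls of radius $r$, one can define $\ZZ\subset(\R^h)^n$ such that:
\begin{itemize}
\item[(a)] $\operatorname{vol}\ZZ\le e^{n(\I+e_R-c)}$.
\item[(b)] Let $(x_t)$ be a process in $\X$ that stays within $\delta$ of some $r$-pseudo-orbit starting in $E$. Suppose that $f_t$ is independent of $(x_u,f_u)_{u<t}$, and that the $Z_t-Hx_t$ are i.i.d.\ $\mathcal N(0,R)$. Then $\PP(Z_{1:n}\notin\ZZ)\le e^{-cn}$.
\end{itemize}
\end{Lemma}

\begin{proof}
Put $\Sigma=\sum_i(\lambda_i-b)_+$. We choose $\eta>0$ small, then $N$ large, then $\delta$ small. Let
\[
r_j=re^{bNj}\sum_{i=0}^{N-1}L^i,
\]
let $l$ be the largest index with $r_l\le\delta$, and put $n=lN$. Let $\Phi^{(j)}$ be the composition of the maps in the $j$th block of $N$ steps.

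A cube of level $j$ is a cube of the grid of side $r_j$ that meets $\X$. The \emph{children} of a cube $Q$ of level $j-1$ are the cubes of level $j$ within distance $r_j$ of $\Phi^{(j)}(Q\cap\X)$. A \emph{chain} is a sequence $Q_0,\dots,Q_l$ in which $Q_0$ meets $E$ and each cube is a child of the preceding one. The cubes visited at times $jN$ by an $r$-pseudo-orbit starting in $E$ form a chain.

Give a chain the weight $\prod_{j<l}(\text{number of children of }Q_j)^{-1}$. The weights of the chains with a given $Q_0$ sum to one. Keep the chains of weight at least $e^{-n(\Sigma+\eta)}$. Their number is at most
\[
Cr^{-\gamma}e^{n(\Sigma+\eta)}\le e^{n(\gamma b+\Sigma+2\eta)}.
\]
To each chain attach a path $\bar y$, which in block $j$ is the orbit of the point of $\X$ nearest to the centre of $Q_{j-1}$. Let $\ZZ$ be the union, over the kept chains, of the ellipsoids
\[
\Big\{z:\sum_{t\le n}|R^{-1/2}(z_t-H\bar y_t)|^2\le(1+2\eta)^2hn\Big\}.
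\]
Each has volume at most $e^{n(e_R+2h\eta)}$. This proves (a) for small $\eta$.

For (b), take the chain of the pseudo-orbit that $(x_t)$ follows, and put $J_j=D\Phi^{(j)}(x_{(j-1)N})$. On $Q_{j-1}\cap\X$, the map $\Phi^{(j)}$ differs from an affine map with linear part $J_j$ by at most $C_N\delta r_{j-1}\le r_j$. Hence the logarithm of the number of children of $Q_{j-1}$ is at most
\[
C+\sum_i\big(\log\sigma_i(J_j)-bN\big)_+,
\]
where $C$ depends only on $d$. These variables are bounded. By \eqref{eq:unif}, their conditional means given the earlier blocks are at most $N(\Sigma+\eta/2)$. By Azuma's inequality, the chain is kept except with exponentially small probability.

Finally $|x_t-\bar y_t|\le C_N\delta$, and $\sum_t|R^{-1/2}(Z_t-Hx_t)|^2\le(1+\eta)^2hn$ except with exponentially small probability. For small $\delta$, the triangle inequality places $Z_{1:n}$ in the ellipsoid of this chain.
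\end{proof}

\begin{Lemma}[The true data avoid small sets]\label{lem:avoid}
Let $c>0$, $n=n(\eps)\to\infty$ and $t_0+n\le T$. Let $\ZZ$ be a set of volume at most $e^{n(\I+e_R-c)}$, determined by $f_{1:T}$, $Z_{1:t_0}$ and independent random numbers. Then $\PP(Z_{t_0+1:t_0+n}\in\ZZ)\to0$ under \eqref{eq:model}, uniformly in $t_0$ and $\ZZ$.
\end{Lemma}

\begin{proof}
First consider the two-sided model without model noise. Given the maps, the random numbers and all observations up to $t_0$, the density of the next $n$ observations is $\prod_t\mathsf p_t(Z_t)$. The probability is therefore at most
\[
\PP\Big(\prod_t\mathsf p_t(Z_t)>e^{-n(\I+e_R-c/2)}\Big)+e^{-cn/2}.
\]
This does not depend on $t_0$, and tends to zero by \eqref{eq:I} and the ergodic theorem.

For $\eps>0$ put $\tilde f_t=f_t+\eps W_t$. The signal is the exact orbit of these i.i.d.\ maps. By Assumption~\ref{A2}, the law of $(\tilde f,X,Z)$ up to time $T$ is within $L\eps T\to0$ of that of the noise-free model. Given $\tilde f$, the maps $f$ are independent of $(X_0,\xi)$. We may thus generate $f$ from $\tilde f$ and further independent random numbers, and the first case applies.
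\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:lower}]
We first find $r\ge\eps$ tending to zero, $\gamma'<D$, and a set $E$ known at time $t_0$ and covered by $r^{-\gamma'}$ balls of radius $r$, such that every ancestral line stays within $o(1)$ of an $r$-pseudo-orbit starting in $E$.
\begin{itemize}
\item If $\gamma+(1-\alpha)k<D$, take $r=2\eps$, any $\gamma'$ strictly between these two numbers, and $E=\bigcup_i\mathcal P_{t_0}^i$. The covering follows from (F2). Applying (F3) backwards from the last location gives a pseudo-orbit through the patches of the ancestors.
\item If $\gamma<\alpha D$, take $\alpha'<\alpha$ with $\gamma'=\gamma/\alpha'<D$, put $r=\eps^{\alpha'}$, and let $E$ be the set of locations. By (F2) and (F3), the ancestral lines are themselves $r$-pseudo-orbits.
\end{itemize}
Let $b=\lambda_{\lceil D\rceil}>0$. Then $\sum_i(\lambda_i-b)_+=\Lambda(D)-bD=\I-bD$, so Lemma~\ref{lem:cover} applies with $\gamma'$. Let $n$ and $\ZZ$ be as in that lemma, with time shifted by $t_0$.

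Define a second law $\mathbb Q$ for the maps, the data and the filter. It is generated like the true law $\PP$, except that for $t>t_0$ the observation $Z_t$ is drawn from the filter's own prediction
\[
\widehat{\mathsf p}_t=\sum_i\widehat w_t^i\,g(\cdot|x_t^i).
\]
Under $\mathbb Q$, select a particle at time $t$ with the weights $w_t$. Let $\mathbb Q_t$ be the joint law of its ancestral locations from time $t_0$, the maps and the data up to time $t$, given the history at $t_0$.

If we select with $\widehat w_t$ instead, (F1) shows that the history of the parent and $f_t$ have law $\mathbb Q_{t-1}\otimes\operatorname{Law}(f)$. Moreover $w_t^i\,\widehat{\mathsf p}_t(Z_t)=\widehat w_t^i\,g(Z_t|x_t^i)$. So $\mathbb Q_t$ is obtained from this forecast selection by drawing $Z_t$ from $g(\cdot|x_t)$. By induction, the line selected at time $t_0+n$ satisfies the hypotheses of Lemma~\ref{lem:cover}(b).

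The event $\mathcal A=\{Z_{t_0+1:t_0+n}\notin\ZZ\}$ thus has $\mathbb Q(\mathcal A)\le e^{-cn}$, while $\PP(\mathcal A)\to1$ by Lemma~\ref{lem:avoid}. For the relative entropy up to time $t_0+n$, the data processing inequality gives
\[
\mathrm{KL}(\PP\,\|\,\mathbb Q)\ge\PP(\mathcal A)\log\frac1{\mathbb Q(\mathcal A)}-\log2\ge\frac{cn}2 .
\]
By the chain rule, the left side equals
\[
\sum_{t=t_0+1}^{t_0+n}\E\,\mathrm{KL}\Big(\int g(\cdot|x)\,\widehat\pi_t(dx)\,\Big\|\,\widehat{\mathsf p}_t\Big).
\]
On $\X$ we have $\mathrm{KL}(g(\cdot|x)\,\|\,g(\cdot|x'))=\frac12|R^{-1/2}H(x-x')|^2\le C|x-x'|$. By joint convexity along an optimal coupling, each summand is at most $C\,\E\,\mathcal W_1(\widehat\pi_t^M,\widehat\pi_t)$.
\end{proof}

\section{Proofs concerning the likelihood and the information rate}\label{app:two}

Fix a non-integer $s\in(0,d)$, and put $\sv^s(J)=\sigma_1\cdots\sigma_{\lfloor s\rfloor}\,\sigma_{\lfloor s\rfloor+1}^{\,s-\lfloor s\rfloor}$ with $\sigma_i=\sigma_i(J)$. We use Falconer's inequality \cite[Lemma 2.2]{Falconer}: for every invertible $d\times d$ matrix $J$,
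\begin{equation}\label{eq:falc}
\int_{|u|\le r}|Ju|^{-s}\,du\le\frac{C(d,s,r)}{\sv^s(J)} .
\end{equation}
Let $X,X'$ be two signals driven by the same maps and by independent model noises. Put $v_t=X'_t-X_t$ and $\psi(v)=(|v|+\eps)^{-s}$. Negative powers of the distance are classical Lyapunov functions for such pairs \cite{BS}.

\begin{Lemma}\label{lem:block}
Let $J=D(f_N\circ\dots\circ f_2)(X_1)$. There is $C_1$ independent of $N$, and for each $N\ge2$ there is $\delta>0$, such that
\[
\E[\sv^s(J)\,\psi(v_N)]\le C_1\psi(v_0)
\]
for all deterministic starting points with $|v_0|\le\delta$ and all $0\le\eps\le\delta$ with $|v_0|+\eps>0$.
\end{Lemma}

\begin{proof}
Let $r=|v_0|+\eps$. The pair $(X_1,v_1/r)$ lies in $\X\times\{|u|\le L+2\}$ and has a density bounded by a constant. If $|v_0|\ge\eps$, this follows from Assumption~\ref{A2} after conditioning on $W_1,W_1'$. Otherwise, $X_1$ has a bounded density, and given $(f_1,W_1)$ so has $v_1/r$, because of $W_1'$.

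Linearizing both signals around the noise-free orbit of $X_1$ gives
\[
v_N=Jv_1+e+O_N(r^2),
\]
where $J$ and $e$ depend only on $X_1$ and on the maps and noises after time $1$. Also $|v_N|\ge L^{-N}|v_0|-C_N\eps$, so $|v_N|+\eps\ge c_Nr$. For small $\delta$ it follows that $\psi(v_N)\le2^s|Jv_1+e|^{-s}$.

If $u_0$ minimizes $|Ju+e/r|$ over $|u|\le L+2$, then $|J(u-u_0)|\le2|Ju+e/r|$ on this ball. By \eqref{eq:falc}, the integral of $|Ju+e/r|^{-s}$ over the ball is at most $C/\sv^s(J)$. Integrating against the bounded density proves the claim.
\end{proof}

Divide time into blocks of length $N$. Let $J_j$ be the matrix $J$ of block $j$, and put $\kappa_j=\sv^s(J_j)/C_1$.

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:energy}]
\emph{A reference density for one block.} Let $N_0=\lfloor\sqrt N\rfloor$, fix $x_*\in\X$, and put
\[
q(z_{1:N})=\prod_{t\le N_0}g(z_t|x_*)\int\prod_{N_0<t\le N}g\big(z_t\,|\,f_t\circ\dots\circ f_{N_0+1}(x)\big)\,\mu(dx).
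\]
Let $q_j$ be this density for the maps and data of block $j$, and put
\[
F_j=\log\frac{\prod_{t\in\text{block }j}g(Z_t|X_t)}{q_j\,\kappa_j}.
\]
Take $\eps=0$ and any starting point. In $\E\log(\prod g/q)$, the first $N_0$ steps contribute $O(N_0)$. The contribution of the others, conditionally on $X_{N_0}$, is a function bounded by $CN$. Its $\mu$-average is $N\I+o(N)$ by \eqref{eq:I}. Assumption~\ref{A3} and \eqref{eq:unif} give
\[
\E F_1=N(\I-\Lambda(s))+o(N),
\]
uniformly in the starting point. Fix $N$ such that this is at most $Nc_0-2$.

Adding the model noise changes $F_1$ by at most $C_N\eps(1+\sum_t|\xi_t|)$, and $|F_1|\le C_N(1+\sum_t|\xi_t|)$. For small $\eps$ and $\theta\in(0,1]$ we get $\E e^{\theta(F_1-Nc_0)}\le1-\theta+C_N\theta^2$. Fix $\theta$ such that this is at most $1$. By the Markov property,
\begin{equation}\label{eq:F}
\E e^{\theta(F_1+\dots+F_l)}\le e^{\theta c_0Nl}.
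\end{equation}

\emph{Decomposition by separation time.} Start $X'$ from an independent sample of $\nu$. Then $\LL_n(\nu)=\E'\prod_{t\le n}g(Z_t|X'_t)$, where $\E'$ is the expectation given $(f,X,Z)$. With $\delta$ from Lemma~\ref{lem:block}, put
\[
l_*=\Big\lfloor\frac{n-1}N\Big\rfloor,\qquad\tau=l_*\wedge\min\{l\ge0:|v_{lN}|>\delta\},\qquad
\Pi_l=\prod_{j\le l}\kappa_j\prod_{t\le lN}\frac{g(Z_t|X'_t)}{g(Z_t|X_t)} .
\]
Given both signals, the likelihood ratios are independent with mean one. By Lemma~\ref{lem:block}, the process $\Pi_l\psi(v_{lN})$ stopped at $\tau$ is a supermartingale. Since $\psi$ is bounded below on $\X-\X$,
\begin{equation}\label{eq:Pi}
\E\,\Pi_\tau\le C\,\mathcal E_s(\nu).
\end{equation}

Let $\ell_l(x)$ be the density of $Z_{lN+1:n}$ given the maps and $X_{lN+1}=x$. Let $\bar\ell_l$ be its average over $x\in\X$ for Lebesgue measure. Define $\bar q_n$ as the average of the probability densities $q_1\cdots q_l\,\bar\ell_l$ over $0\le l\le l_*$. Then
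\begin{equation}\label{eq:dec}
\frac{\LL_n(\nu)}{\bar q_n}\le n\sum_{l=0}^{l_*}e^{F_1+\dots+F_l}B_l,\qquad
B_l=\E'\Big[\mathbf 1_{\{\tau=l\}}\Pi_l\,\frac{\ell_l(X'_{lN+1})}{\bar\ell_l}\Big].
\end{equation}

\emph{After separation.} We claim that on $\{\tau=l\}$ the last ratio has conditional expectation at most $C$, given everything up to time $lN$. If $l=l_*$, at most $N$ observations remain, and the ratio is at most $\prod_te^{C(1+|Z_t|)}$, which suffices.

If $l<l_*$, then $|v_{lN}|>\delta$. By Assumption~\ref{A2}, the pair $(X_{lN+1},X'_{lN+1})$ has conditional density at most $L\delta^{-d}$. The random function $\ell_l/\bar\ell_l$ depends only on $Z_{lN+1:n}$ and $f_{lN+2:n}$. Its conditional law, given this pair and the past, therefore depends only on $X_{lN+1}$. It always integrates to $\operatorname{vol}\X$. The conditional expectation is thus at most $L\delta^{-d}(\operatorname{vol}\X)^2$.

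With \eqref{eq:Pi}, the claim gives $\E B_l\le C\mathcal E_s(\nu)$. Put $a=\theta/2$. By the Cauchy--Schwarz and Jensen inequalities and \eqref{eq:F},
\[
\E\big[(e^{F_1+\dots+F_l}B_l)^a\big]\le e^{ac_0n}(\E B_l)^a .
\]
Raise \eqref{eq:dec} to the power $a$ and use the subadditivity of $x\mapsto x^a$.
\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:range}]
The map $\Phi_n$ is injective with values in $\X$, and $\mu$ has a bounded density. Hence $\E|\det D\Phi_n(X_0)|\le C$. Jensen's inequality gives $\Lambda(d)\le0$, so $d_+<d$.

The rate $\I$ is a limit of normalized mutual informations, so $\I\ge0$. Suppose $\I>\Lambda(d_+)$. Then Lemma~\ref{lem:cover} applies with $E=\X$, $\gamma=d+1$, $r=\eps$ and small $b$. Part (b) for the signal itself contradicts Lemma~\ref{lem:avoid} with $t_0=0$ and $T=n$.

From now on $\eps=0$, and $X_0,X_0'$ are independent with law $\mu$. Jensen's inequality gives $\log\LL_n(\mu)\ge\E'\sum_t\log g(Z_t|X'_t)$. Hence $\I\le C/\sigma^2$.

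Let $H$ be injective, and fix $s$, $N$ and the corresponding $\delta$. Let $\mathcal A_j$ be the event that $|\xi_t|\le\sigma^{1/2}$ throughout block $j$. Put $\tilde\kappa_j=\kappa_j/2$ on $\mathcal A_j$ and $\tilde\kappa_j=L^{-sN}/2$ otherwise. Define $\widetilde\Pi_l$ like $\Pi_l$ with these factors.

For small $\sigma$, the process $\widetilde\Pi_l|v_{lN}|^{-s}$ is a supermartingale without stopping. Indeed, the complement of $\mathcal A_j$ contributes at most half of the current value, because a block shrinks distances by at most $L^N$. So does $\mathcal A_j$ if the block starts with $|v|\le\delta$, by Lemma~\ref{lem:block}. If it starts with $|v|>\delta$, then $|Hv_t|\ge c_N$ throughout the block. On $\mathcal A_j$ the likelihood ratio is then at most $e^{-c_N/\sigma^2}$, which again suffices.

Consequently
\[
\E\Big[\prod_{j\le l}\tilde\kappa_j\cdot\frac{\LL_{lN}(\mu)}{\prod_{t\le lN}g(Z_t|X_t)}\Big]\le C\,\E|v_0|^{-s}<\infty .
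\]
Jensen's inequality and $l\to\infty$ give $N\I\ge\E\log\tilde\kappa_1$. As $\sigma\to0$, the right side tends to $\E\log(\kappa_1/2)=N\Lambda(s)+o(N)$. Let $N\to\infty$, and then $s\to d_+$.
\end{proof}

\section{Proofs concerning the local DLRA particle filter}\label{app:alg}

Throughout, $\eps$ is small. The lemmas are trivial for $k=0$, so let $k\ge1$ in them. The splitting step gives $|GB|\le\rho$. By induction $|G|\le2L\rho$ and $|z|\le2L\rho\omega$, and the singular values of $S$ lie in $[1/L,2L]$. For invertible $G$, a direct computation gives
\begin{equation}\label{eq:ric}
(G'G'^\top)^{-1}=S^{-\top}\big((GG^\top)^{-1}+\rho^{-2}I_k\big)S^{-1}.
\end{equation}
All centres are at distance at least $1/L-\eps$ from $\partial\X$, so the nearby points used below lie in $\X$.

\begin{Lemma}[One step]\label{lem:step}
Let the parent be regular, and let $\chi',G'$ be the output of step 3. There are maps $\vartheta$ and $e$ on $\{|u|\le\omega^2\}$, not depending on $W$, such that
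\[
f_n(\chi(z+GBu))+\eps W=\chi'(G'\vartheta(u))+e(u),
\]
with $|e(u)|\le\eps^{1+c}$ and $|\vartheta(u)-u|+|D\vartheta(u)-I_k|\le\eps^c$.
\end{Lemma}

\begin{proof}
By regularity, $y\mapsto\omega(\Gamma(z+y/\omega)-m')$ has bounded derivatives up to order $p+1$ on the unit ball. Its differential at $0$ is $U'^\top S$. By the inverse function theorem, its image is locally a graph with bounded $C^{p+1}$ norm over a ball of fixed radius. Apply Taylor's formula and undo the scaling. For $|y|\le c/\omega$ and $y'=U'(\Gamma(z+y)-m')$, we obtain
\[
\Gamma(z+y)=\chi'(y')+O(\omega^p|y|^{p+1}),\qquad|\partial y'/\partial y-S|\le C\omega|y| .
\]
Take $y=GBu$, so that $|y|\le\rho\omega^2$, and put $\vartheta(u)=G'^{-1}y'$. The error is at most $\eps^{(p+1)\alpha-o(1)}\le\eps^{1+c}$. By \eqref{eq:ric}, $|G'^{-1}|\le C\omega/\rho$. Thus $|D\vartheta-I_k|\le C\omega^4\rho$, and $\vartheta(0)=0$. The noise $W$ only translates $m'$.
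\end{proof}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:class}]
Property (F1) is clear. Give a component at time $n$ the location $m$ and the patch
\[
\{\chi(Gu):|u|\le r_n\},\qquad r_n=2\omega(T+1-n)\le\omega^2-1 .
\]
The chart is $2$-Lipschitz for $|y|\le2L\rho\omega^2$, which gives (F2).

Suppose the parent and the child are regular, and let $|u'|\le r_n$. By the contraction principle, $u'=\vartheta(u)$ for some $|u|\le r_n+1$. Then
\[
z+GBu=G\big((I_k-B^2)^{1/2}\zeta+Bu\big),
\]
and the vector in brackets has norm at most $\omega+r_n+1\le r_{n-1}$. Lemma~\ref{lem:step} gives (F3). In all other cases the child is reset. Its patch is then the point $f_n(\chi(z))+\eps W$, and $\chi(z)$ lies in the patch of the parent.
\end{proof}

Let $(\Theta_n)$ be the Markov chain obtained by applying the initialization and steps 2--4 to a single component.

\begin{Lemma}[Components stay regular]\label{lem:reg}
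If $k\le d_+$, the probability that $(\Theta_n)$ is reset by time $T$ is negligible.
\end{Lemma}

\begin{proof}
\emph{The linear part.} Consider a block of $N$ steps starting from $(m,U,\varphi,G)$. Write $D\Phi_N(m)=JA$ with $A=Df_1(m)$. Let $P^\perp$ project onto the orthogonal complement of the range of $JAU^\top$, and put
\[
\sigma_{\rm tan}=\sigma_k(JAU^\top),\qquad\sigma_{\rm nor}=|P^\perp JA|,\qquad
\Xi=\max\Big\{\frac1{\sigma_{\rm tan}},\frac{\sigma_{\rm nor}}{\sigma_{\rm tan}^2}\Big\}\in[L^{-N},L^{3N}].
\]
Let the rows of $V\in\mathrm{St}(k,d)$ be the first $k$ right singular vectors of $J$, and put $\varsigma=\sigma_k(VAU^\top)\le L$. Then $\sigma_{\rm tan}\ge\sigma_k(J)\varsigma$.

Given a unit vector $x$, choose $y$ with $VAU^\top y=VAx$. Then $|y|\le L/\varsigma$, and $A(x-U^\top y)$ is orthogonal to the rows of $V$. Hence $\sigma_{\rm nor}\le\sigma_{k+1}(J)L(1+L/\varsigma)$, and
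\[
\Xi\le\frac{C}{\varsigma^3\,\sigma_k(J)} .
\]
The matrix $J$ depends on $f_1$ only through $f_1(m)$, and $(f_1(m),A)$ has a bounded density with bounded support. For fixed $V$, the set $\{A:|A|\le L,\ \varsigma\le t\}$ has volume at most $Ct$. So $\PP(\varsigma\le t)\le Ct$, with $C$ independent of $N$. By \eqref{eq:unif}, $\E\log\Xi\le-N\lambda_k+o(N)$ uniformly in $(m,U)$. Since $\lambda_k>0$ and $\log\Xi$ is bounded, we can fix $N$ and then $a\in(0,1)$ such that
\begin{equation}\label{eq:contr}
\sup_{m,U}\E(2\Xi)^a<1 .
\end{equation}

\emph{The nonlinear part.} For a small $\theta\in(0,1)$, define
\[
K(\Theta)=\max\Big\{1,\ \rho|G^{-1}|,\ \max_{2\le j\le p}(|a_j|/\theta)^{1/(j-1)}\Big\}.
\]
We claim that if $K(\Theta_0)\le\omega^{1/2}$, then no reset occurs in the block and
\begin{equation}\label{eq:K}
K(\Theta_N)\le2\Xi\,K(\Theta_0)+C_N .
\end{equation}
Magnify space around the successive centres by the factor $\bar K=\max\{K(\Theta_0),K_0\}$, where $K_0$ is a large constant. In these coordinates:
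\begin{itemize}
\item the coefficients $a_j$ become $\bar K^{1-j}a_j$, of size at most $\theta$;
\item the nonlinear Taylor coefficients of the maps are $O(1/K_0)$;
\item the shifts $z$ are $O(\bar K\rho\omega)=o(1)$;
\item the linear parts of the maps are within $o(1)$ of those along the orbit of $m$.
\end{itemize}
The successive normal forms are smooth functions of $U$ and of these finitely many quantities, which range over a compact set.

Suppose first that the shifts and the nonlinear coefficients of the maps vanish, and that the linear parts are exactly those along the orbit of $m$. The block then computes the normal form of $y\mapsto JA(U^\top y+\varphi(y))$. Its tangent coordinate is $\bar Sy$ plus terms with coefficients $O_N(\theta)$, where $\bar S$ is the triangular factor of $JAU^\top$. Its normal part is $P^\perp JA\varphi(y)$. The new magnified coefficients are therefore $P^\perp JA\,(\bar K^{1-j}a_j)\circ\bar S^{-1}+O_N(\theta^2)$.

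By smoothness, in general the coefficients $a'_j$ at the end of the block satisfy
\[
\bar K^{1-j}|a'_j|\le\theta\,\sigma_{\rm nor}\,\sigma_{\rm tan}^{-j}+C_N(\theta^2+1/K_0)+o(1)\le\theta(2\Xi)^{j-1}.
\]
For the last inequality, use $\sigma_{\rm nor}\sigma_{\rm tan}^{-j}\le\Xi^{j-1}$ and $\Xi\ge L^{-N}$, and choose $\theta$ small and then $K_0$ large. The same choices ensure that the product of the $N$ matrices $S$ has an inverse of norm at most $2/\sigma_{\rm tan}\le2\Xi$. Iterating \eqref{eq:ric} gives $\rho|G_N^{-1}|\le2\Xi\rho|G_0^{-1}|+C_N$. Together these bounds give \eqref{eq:K}. Within the block, the magnified coefficients stay below $1$ and $\rho|G^{-1}|\le C_N\bar K\le\omega$, so there is no reset.

\emph{Iteration.} Let $K_l$ be the value of $K$ after $l\ge1$ blocks, replaced by $0$ if an earlier value exceeded $\omega^{1/2}$. The initial value of $K$ is $1$. By \eqref{eq:contr} and \eqref{eq:K}, $\sup_l\E K_l^a\le C$. The probability of a reset is thus at most $CT\omega^{-a/2}$.
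\end{proof}

\begin{Remark}[Many positive exponents]\label{rem:many}
In Remark~\ref{rem:ex}, take $d=2k$ and $a=1/4$. Let $\Psi$ act on each of $k$ coordinate planes by $(r,\theta)\mapsto(r/2,\theta+\Omega r^2)$ in polar coordinates. Then $\sigma_k(D\Psi)\ge\Omega\min_ir_i^2$. The density of $(f(x),A)$ is bounded independently of $\Omega$. The estimate of $\varsigma$ above gives $\E\log\sigma_k(D\Psi(f(x))AU^\top)\ge\log\Omega-C$ for all $x$ and $U$. Multiplying these stretches along a transported $k$-plane shows that $\lambda_k\ge\log\Omega-C$, which is positive for large $\Omega$.
\end{Remark}

\begin{Lemma}[The centres follow a true signal]\label{lem:couple}
Let $k\le d_+$ and $t\le T$. One can construct, together with $(\Theta_n)$, a signal $(X_n)_{n\ge t}$ which, given the maps and $\Theta_{0:t}$, follows \eqref{eq:model} from $X_t\sim\nu_{\Theta_t}$. Except with negligible probability, it satisfies $|X_n-m_n|\le C\omega\rho$ for all $t\le n\le T$.
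\end{Lemma}

\begin{proof}
We construct standard Gaussians $u_n$, each independent of the maps and of $\Theta_{0:n}$, such that $X_n=\chi_n(G_nu_n)$ and $|u_n|\le\omega$ outside a negligible event. At time $t$ this is possible by the definition of $\nu_{\Theta_t}$.

Condition on the maps and on $\Theta_{0:n}$, with $\Theta_n$ regular. Using extra randomness, write $u_n=(I_k-B^2)^{1/2}\zeta+Bu$ with independent standard Gaussians $\zeta,u$. Let $W$ be the fresh noise of the signal. If $|\zeta|,|u|\le\omega$, Lemma~\ref{lem:step} gives $X_{n+1}=\chi'(G'\vartheta(u))+e(u)$. This is the point with parameter $\vartheta(u)$ on the component computed from $\zeta$ and the noise $W+e(u)/\eps$.

The law of the triple
\[
\big(\zeta,\ \vartheta(u),\ W+e(u)/\eps\big)
\]
is negligibly close in total variation to that of $(\zeta,u,W)$. For the last entry this follows from Assumption~\ref{A1}. For the middle one, a change of variables on $\{|u|\le\omega\}$ gives a density ratio $1+O(\omega\eps^c)$.

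Modify the triple on a negligible event so that it has exactly the product law, and use it to define $\Theta_{n+1}$ and $u_{n+1}$. After a reset, use independent draws. Summing over the steps and applying Lemma~\ref{lem:reg} completes the proof.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:upper}]
\emph{A surrogate model.} Let $\widetilde\PP$ be the law of the hidden Markov model with state $\Theta_n$ and observations $Z_n\sim g(\cdot|m_n)$. Algorithm~\ref{alg} is its bootstrap filter. Let $\PP^{(t)}$ follow $\widetilde\PP$ up to time $t$, and generate the later observations from a true signal started from $\nu_{\Theta_t}$.

The densities $g(\cdot|x)$ and $g(\cdot|x')$ are within $C|x-x'|$ in total variation. By Lemma~\ref{lem:couple}, the laws of $(f,\Theta_{0:t},Z_{1:T})$ under $\widetilde\PP$ and $\PP^{(t)}$ are therefore negligibly close.

Under $\PP^{(0)}$, the law of $X_0$ is within $L\rho\omega$ of $\mu$. So $\PP$ and $\widetilde\PP$ can be coupled in such a way that, outside a negligible event, the maps and the data agree and $|X_n-m_n|\le C\omega\rho$ for all $n\le T$.

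Let $\eta_n$ be the surrogate law of $\Theta_n$ given the maps and $Z_{1:n-1}$. Fix a Lipschitz function $F$ on $\X$ with $|F|\le1$, and evaluate it on components at their centres. Let $\iota$ be the sign of $\widehat\pi_n(F)-\eta_n(F)$, a function of the maps and $Z_{1:n-1}$. Up to negligible errors,
\[
\E[\iota\,\widehat\pi_n(F)]=\E[\iota F(X_n)]\approx\widetilde\E[\iota F(m_n)]=\widetilde\E[\iota\,\eta_n(F)]\approx\E[\iota\,\eta_n(F)].
\]
Thus $\E|\widehat\pi_n(F)-\eta_n(F)|$ is negligible. Let $\eta_n^M$ be the empirical measure of the forecast components. It suffices to show that $\widetilde\E|\eta_n^M(F)-\eta_n(F)|$ is negligible, uniformly in $n\le T$. Convergence in $\mathcal W_1$ then follows by taking a finite net of Lipschitz functions.

\emph{The sampling error.} We combine the standard martingale decomposition \cite{DM} with the truncation of Chatterjee and Diaconis \cite{CD}. A closely related bound on the bias is in \cite{Golowich}. Fix the maps and the data. Put $\bar g_0=1$ and $\bar g_t=g(Z_t|\cdot)/\eta_t(g(Z_t|\cdot))$ for $t\ge1$, and define
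\[
Q_tF(\Theta)=\E\Big[F(m_n)\prod_{u=t}^{n-1}\bar g_u(\Theta_u)\,\Big|\,\Theta_t=\Theta\Big],\qquad
\beta_t=Q_t1,\qquad V_t=\prod_{u<t}\eta_u^M(\bar g_u),
\]
where the expectation is over the chain alone. Then $\beta_t\eta_t$ is the surrogate law of $\Theta_t$ given $Z_{1:n-1}$.

Given the earlier generations, the particles at time $t$ are i.i.d.\ with some law $\bar\eta_t$, where $\bar\eta_0=\eta_0$. By induction, $\E[V_t\bar\eta_t]=\eta_t$ as measures. Moreover $V_t\bar\eta_t(Q_tF)=V_{t-1}\eta_{t-1}^M(Q_{t-1}F)$, so
\[
V_n\eta_n^M(F)-\eta_n(F)=\sum_{t=0}^nV_t\,(\eta_t^M-\bar\eta_t)(Q_tF).
\]
Use $|Q_tF|\le\beta_t$ and split according to whether $\beta_t\le b$. The conditional mean of $|(\eta_t^M-\bar\eta_t)(Q_tF)|$ is at most
\[
\sqrt{b\,\bar\eta_t(\beta_t)/M}+2\bar\eta_t(\beta_t\mathbf 1_{\{\beta_t>b\}}).
\]
By the Cauchy--Schwarz inequality, $\E[V_t\sqrt{\bar\eta_t(\beta_t)}]\le1$. The same bounds for $F=1$ control $|V_n-1|$. Averaging over the maps and the data gives, for every $b>0$,
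\begin{equation}\label{eq:smc}
\widetilde\E|\eta_n^M(F)-\eta_n(F)|\le2\sum_{t=0}^n\Big(\sqrt{b/M}+2\,\widetilde\PP(\beta_t(\Theta_t)>b)\Big).
\end{equation}
Take $b=\eps^{-\gamma'}$ with $\gamma_*(k,\alpha)<\gamma'<\gamma$. It remains to show that the probabilities in \eqref{eq:smc} are negligible.

\emph{The energy of a regular component.} Since $U\varphi=0$,
\[
|\chi(Gu)-\chi(Gu')|\ge|G(u-u')|\ge\rho|u-u'|/\omega .
\]
For independent samples, $u-u'$ has a bounded density on $\R^k$. So $\mathcal E_s(\nu_\Theta)$ is at most $C(\omega/\rho)^s$ if $s<k$, and at most $C(\omega/\rho)^k\eps^{k-s}$ if $s>k$. In both cases,
\[
\mathcal E_s(\nu_\Theta)\le\eps^{-\max\{s-(1-\alpha)k,\ \alpha s\}-o(1)} .
\]
Choose a non-integer $s\in(D,d)$ close to $D$. If $\I<\Lambda(d_+)$, then $\Lambda(s)>\I$ and Proposition~\ref{prop:energy} applies with $c_0=0$. In the borderline case, $c_0$ can be made arbitrarily small by taking $s$ close to $D$, and $T=O(\log(1/\eps))$. In either case we can arrange that, for all regular $\Theta$,
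\begin{equation}\label{eq:b}
2\omega^3e^{c_0T}\mathcal E_s(\nu_\Theta)\le b .
\end{equation}

\emph{The size of $\beta_t$.} We have $\beta_n=1$. Also $\bar g_t\le e^{C(1+|Z_t|)}\le\omega$ outside a negligible event, which settles $t=n-1$. For $t\le n-2$, consider the following densities of $Z_{t+1:n-1}$, all conditional on the maps:
\begin{itemize}
\item $\widetilde\LL(\Theta_t)$, the surrogate density given $\Theta_t$;
\item $\widetilde\LL$, the surrogate density given $Z_{1:t}$;
\item $\LL(\nu_{\Theta_t})$, the density for a true signal started from $\nu_{\Theta_t}$;
\item $\bar q$, the density of Proposition~\ref{prop:energy}, shifted in time by $t$.
\end{itemize}
Then
\[
\beta_t(\Theta_t)=\bar g_t(\Theta_t)\cdot\frac{\widetilde\LL(\Theta_t)}{\LL(\nu_{\Theta_t})}\cdot\frac{\LL(\nu_{\Theta_t})}{\bar q}\cdot\frac{\bar q}{\widetilde\LL}.
\]
The first ratio is $d\widetilde\PP/d\PP^{(t)}$ on $(f,\Theta_{0:t},Z_{1:n-1})$. The $\widetilde\PP$-probability that it exceeds $2$ is at most twice the total variation distance, which is negligible.

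For the second ratio, condition on $\Theta_t$, which is independent of the later maps. By Proposition~\ref{prop:energy} and Markov's inequality, the ratio exceeds $\omega e^{c_0T}\mathcal E_s(\nu_{\Theta_t})$ with $\PP^{(t)}$-probability at most $CT^2\omega^{-a}$. Its $\widetilde\PP$-probability of doing so is then negligible too.

The third ratio has $\widetilde\PP$-mean one, so it exceeds $\omega$ with probability at most $1/\omega$.

By Lemma~\ref{lem:reg} and \eqref{eq:b}, we conclude that $\beta_t(\Theta_t)\le b$ outside a negligible event, uniformly in $t\le n\le T$. The right side of \eqref{eq:smc} is therefore negligible.
\end{proof}

\end{document}
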